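\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Long-time behaviour of zero-sum stochastic differential impulse control games with periodic data and nondegenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

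\begin{document}
\maketitle
\hrule
\begin{abstract}
We consider a zero-sum game in which both players act by impulses on a uniformly elliptic diffusion, and we let the horizon $T$ tend to infinity. The data are periodic in space and independent of time. The costs either satisfy Cosso's structural condition, or are fixed plus proportional and not identical for the two players. We prove that the solution $V_T$ of the Isaacs equation, after subtraction of a linear term $\Lambda T$, converges uniformly to a solution of the ergodic problem. The equation is neither convex nor concave, and the ergodic problem can have a continuum of solutions modulo constants. The proof rests on the estimate $\|\partial_TV_T-\Lambda\|_\infty\le C/T$ for $T\ge1$, whose order is optimal over bounded sets of data. When simultaneous impulses are executed in sequence, the feedback obtained from the single horizon $T$ is therefore $C/T$-optimal in the long-run average game. Convergence is exponential after almost every perturbation of the running reward in a finite-dimensional ball. An example in dimension at least three shows that it is not exponential for all data.
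\end{abstract}
\hrule

\section{Introduction}

Zero-sum Markov games with impulsive strategies go back to Stettner \cite{St}. For diffusions on a finite horizon, Cosso \cite{Co} proved under a structural condition on the costs that the game has a value, and characterized it by a quasi-variational inequality with two implicit obstacles. El Asri \& Mazid \cite{EM} relaxed his assumptions on the time dependence of the costs. El Asri \& Zolome \cite{EZ} proposed a backward scheme for the value and applied it to an exchange rate game with fixed plus proportional costs. The first question that they leave open is the infinite horizon. Here we treat the undiscounted infinite horizon and show that the finite-horizon problem converges to it.

\medskip
\noindent\textit{1.1. Background for the study.} With $t$ the time to maturity, the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation is
\begin{equation}\label{HJBI}
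\max\Big\{\min\big[\partial_tu-\cL u-f,\ u-\cM u\big],\ u-\cN u\Big\}=0\quad\text{on }(0,\infty)\times\R^d,\qquad u(0,\cdot)=g .
\end{equation}
Here $\cL w=\langle b,\nabla w\rangle+\frac12\operatorname{tr}[\sigma\sigma^*\nabla^2w]$. The intervention operators, written $H^c_{sup}$ and $H^\chi_{inf}$ in \cite{EZ}, are
\[
\cM w(x)=\sup_{\xi\in\mathcal U}\,[w(x+\xi)-c(\xi)],\qquad \cN w(x)=\inf_{\eta\in\mathcal V}\,[w(x+\eta)+\chi(\eta)].
\]
We put $V_T=u(T,\cdot)$. The \emph{ergodic problem} is to find a constant $\Lambda$ and a function $\Phi$ such that
\begin{equation}\label{erg}
\max\Big\{\min\big[\Lambda-\cL\Phi-f,\ \Phi-\cM\Phi\big],\ \Phi-\cN\Phi\Big\}=0\quad\text{on }\R^d .
\end{equation}
For one player it was studied by Robin \cite{Ro} and by Lions \& Perthame \cite{LP}. Once \eqref{erg} is solved, comparison gives $V_T/T\to\Lambda$. This says nothing about the strategies, which depend on the differences $V_T(x)-V_T(y)$. For them one needs the convergence of $V_T-\Lambda T$.

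There are two established routes to such a statement. The first is the strong maximum principle, as in Barles \& Souganidis \cite{BS01}. It forces $\Phi$ to be unique up to a constant. The second is strict convexity of the Hamiltonian, as in Fathi \cite{Fa}, Cagnetti et al.\ \cite{CGMT} and, with a given obstacle, Mitake \& Tran \cite{MT}. When both are missing, solutions can oscillate forever \cite{BS00}. Both are missing in \eqref{HJBI}:
\begin{itemize}
\item The action regions can wall off parts of the state space from each other, even with nondegenerate noise. Then \eqref{erg} can have many solutions.
\item One obstacle is convex in $u$ and the other is concave.
\end{itemize}

\noindent\textit{1.2. Contribution.} We work in any dimension with periodic, time-independent data and a uniformly elliptic diffusion. The costs satisfy the condition of \cite{Co} that is assumed in \cite{EZ}, or they are $k_1+\lambda_1|\xi|$ and $k_2+\lambda_2|\eta|$ with $(k_1,\lambda_1)\ne(k_2,\lambda_2)$. In this setting we prove the following.
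\begin{itemize}
\item $V_T-\Lambda T$ converges uniformly, and $\|\partial_TV_T-\Lambda\|_\infty\le C/T$ for $T\ge1$ (Theorem \ref{main}).
\item If simultaneous impulses are executed in sequence, the limit yields a saddle point of the long-run average game, and $V_T$ yields a $C/T$-saddle point (Corollary \ref{strat}).
\item For almost every running reward, in a finite-dimensional sense, $\Phi$ is unique up to a constant and convergence is exponential (Theorem \ref{generic}).
\item The order $1/T$ cannot be improved uniformly in the data, and for $d\ge3$ the exceptional rewards do exist (Proposition \ref{sharp}).
\end{itemize}
We know of no earlier convergence theorem for $V_T-\Lambda T$ in this setting, even with one player. Bounds of order $1/t$ on a time derivative are classical for gradient flows \cite{Br} and for homogeneous operators \cite{BC}, but neither structure is available here.

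The main idea is to study the largest increment $m(s,t)$ of $u$ between the times $t$ and $t+s$. We show that it is nearly attained at one and the same point $x$ at two well separated times. Exchanging the end points of these two increments gives a diffusion inequality for $m$ in the lag $s$, and the bound $C/T$ follows.

Several ingredients come from elsewhere. The Lipschitz estimate is that of Ishii \& Lions \cite{IL}. Following optimal moves away from a maximum point is the usual device for switching games \cite{IK}. Letting a lag perform a random walk recalls Ornstein's coupling and the proof of the $n^{-1/2}$ bound for averaged iterations in \cite{CSV}. For finite games, generic uniqueness of the ergodic solution is due to Akian, Gaubert \& Hochart \cite{AGH}, and Loff \& Skomra \cite{LS} quantified it in the deterministic case. Our proof of Theorem \ref{generic} combines Minty's parametrization by the resolvent with a finite-dimensional reduction in the manner of Smale \cite{Sm}.

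\medskip
\noindent\textit{1.3. Organization of the paper.} Section \ref{s2} contains the assumptions and the main statements. Section \ref{s3} constructs the solutions and proves a stability estimate. Section \ref{s4} proves convergence and derives the strategies. Section \ref{s5} treats exponential convergence, Section \ref{s6} gives the examples, and Section \ref{s7} concludes.

\section{Assumptions and Formulation of the problem}\label{s2}

\subsection{Two player zero-sum stochastic impulse game}

Between interventions the state follows $dX=b(X)\,dt+\sigma(X)\,dW$. Player I may add $\xi\in\mathcal U$ to the state and pay $c(\xi)$. Player II may add $\eta\in\mathcal V$ and pay $\chi(\eta)$. Up to time $T$, player I receives from player II the expected amount
\[
J_T=\mathbb E\Big[\int_0^Tf(X_t)\,dt-\sum c(\xi_j)+\sum\chi(\eta_j)\Big],
\]
where the sums run over the impulses made by then. In the game with horizon $T$ he also receives $\mathbb E\,g(X_T)$.

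Periodic means $\mathbb Z^d$-periodic in $x$. We write $\|\cdot\|$ for the supremum norm and $\osc w=\max w-\min w$. The following assumption is in force throughout.

\begin{ass}\label{ass}
$[\mathbf H_{b,\sigma}]$ The functions $b$ and $\sigma$ are Lipschitz and periodic, and $\sigma\sigma^*\ge2\nu I$ for some $\nu>0$.

\noindent$[\mathbf H_f]$ The function $f$ is continuous and periodic.

\noindent$[\mathbf H_{c,\chi}]$ One of the following holds.
\begin{enumerate}
\item[(a)] $\mathcal V\subset\mathcal U$ are convex cones containing $0$, the costs are continuous with positive infima, and for some $h>0$
\[
\chi(\eta_1+\eta_2)\le\chi(\eta_1)+\chi(\eta_2)-h,\qquad c(\xi_1+\eta+\xi_2)\le c(\xi_1)-\chi(\eta)+c(\xi_2)-h
\]
for all $\xi_1,\xi_2\in\mathcal U$ and $\eta,\eta_1,\eta_2\in\mathcal V$.
\item[(b)] $\mathcal U=\mathcal V=\R^d$, $c(\xi)=k_1+\lambda_1|\xi|$ and $\chi(\eta)=k_2+\lambda_2|\eta|$, with $k_i>0$, $\lambda_i\ge0$ and $(k_1,\lambda_1)\ne(k_2,\lambda_2)$. We then put $h=\min(k_1,k_2)$.
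\end{enumerate}
$[\mathbf H_g]$ The function $g$ is Lipschitz and periodic, and $\cM g\le g\le\cN g$.
\end{ass}

Constants may depend on $d$, $b$, $\sigma$ and the costs without further mention.

\begin{rem}
In case (a), for Lipschitz $f$, the solution $V_T$ is the Elliott--Kalton value of the game with horizon $T$ \cite{Co,EM}. Case (b) is not contained in (a) when $\lambda_1+\lambda_2>0$: take $\xi_1=\xi_2=0$ and $|\eta|$ large. In case (b), $V_T$ denotes the viscosity solution, whose existence and uniqueness we prove. We neither prove nor use an Elliott--Kalton representation in that case.
\end{rem}

\subsection{The HJBI quasi-variational inequalities}

All solutions are continuous and periodic. Differential inequalities are understood in the viscosity sense, with test functions used only for the derivatives. A \emph{corrector} is a Lipschitz periodic function $\Phi$ that solves \eqref{erg}.

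\begin{defi}
A \emph{move} $x\to x'$ is an impulse of player I, with $x'=x+\xi$, or of player II, with $x'=x+\eta$. Its \emph{slack} for a function $w$ is, respectively,
\[
\ell=w(x)-w(x')+c(\xi)\qquad\text{or}\qquad\ell=w(x')+\chi(\eta)-w(x).
\]
We denote by $\cK$ the set of continuous periodic $w$ for which all slacks are nonnegative, that is, $\cM w\le w\le\cN w$.
\end{defi}

The set $\cK$ is closed, convex and invariant under translations. The operators $\cM$ and $\cN$ preserve moduli of continuity. In both cases (a) and (b), merging two impulses of one player saves at least $h$. Hence, for $w\in\cK$,
\begin{equation}\label{twice}
\text{the slacks of two consecutive moves of the same player add up to at least }h.
\end{equation}

\begin{lem}\label{sym}
A continuous periodic function $u$ solves the equation in \eqref{HJBI} if and only if $u(t,\cdot)\in\cK$ for all $t>0$ and
\[
\partial_tu-\cL u\le f\ \text{ on }\{u>\cM u\},\qquad\partial_tu-\cL u\ge f\ \text{ on }\{u<\cN u\}.
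\]
\end{lem}
\begin{proof}
The definition amounts to the two differential inequalities, together with $u\le\cN u$ everywhere and $u\ge\cM u$ on $\{u<\cN u\}$. It remains to prove $u\ge\cM u$ at a point $x$ where $u=\cN u$. We omit $t$. Take a move $\eta$ from $x$ with arbitrarily small slack $\ell<h$. Then
\[
\cN u(x+\eta)\ge\cN u(x)-\chi(\eta)+h=u(x+\eta)+h-\ell ,
\]
so $u\ge\cM u$ at $x+\eta$. For every $\xi\in\mathcal U$ it follows that
\[
u(x)+\ell=u(x+\eta)+\chi(\eta)\ge u(x+\xi+\eta)+\chi(\eta)-c(\xi)\ge u(x+\xi)-c(\xi).\qedhere
\]
\end{proof}

This formulation is unchanged when we exchange the players and the signs of $u$ and $f$. We shall use the following standard facts.
\begin{enumerate}
\item[(F1)] For a linear operator with Lipschitz $b$ and $\sigma$, viscosity inequalities between continuous functions can be added. They pass to locally uniform limits, and parabolic ones remain valid at the last time of an interval \cite{CIL}.
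\item[(F2)] Replace $\cM u$ and $\cN u$ in \eqref{HJBI} by given continuous periodic obstacles, with $g$ between them at $t=0$. This problem satisfies comparison and has a unique continuous solution. So does its stationary version, with $\rho u$ in place of $\partial_tu$ and $\rho>0$ \cite{CIL,HH}. The obstacles need not be ordered, since replacing the lower one by the minimum of the two does not change the equation.
\item[(F3)] The fundamental solution of $\partial_t-\cL$ is a probability density and is at most $C_*t^{-d/2}e^{-|x-y|^2/(C_*t)}$ for $0<t\le1$ \cite{Fr}. On the torus, $G=(1-\cL)^{-1}$ maps $L^p$ boundedly into $W^{2,p}$ for $d<p<\infty$ \cite{GT}.
\end{enumerate}

\subsection{Main results}

\begin{theo}\label{main}
Under Assumption \ref{ass}, problem \eqref{HJBI} has a unique continuous periodic solution, and there is a unique $\Lambda$ for which a corrector exists. Moreover:
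\begin{enumerate}
\item[(i)] Let $\|f\|$ and the Lipschitz constant of $g$ be at most $R$. There is $C=C(R)$ such that, for every corrector $\Phi$,
\begin{equation}\label{rate}
\|V_{T+s}-V_T-\Lambda s\|\le C\,\osc(g-\Phi)\,\frac sT\qquad(T\ge1,\ s\ge0).
\end{equation}
\item[(ii)] As $T\to\infty$, $V_T-\Lambda T$ converges uniformly to a corrector $\Phi_g$.
\end{enumerate}
\end{theo}

Let $\mathcal P_n$ be the space of real trigonometric polynomials with mean zero and degree at most $n$ in each variable.

\begin{theo}\label{generic}
Assume $[\mathbf H_{b,\sigma}]$ and $[\mathbf H_{c,\chi}]$. For every $R$ there is $n$ with the following property. Let $f_0$ be continuous and periodic with $\|f_0\|\le R$. For Lebesgue almost every $q\in\mathcal P_n$ with $\|q\|<1$, the reward $f=f_0+q$ has a unique corrector up to constants, and for every $g$ satisfying $[\mathbf H_g]$ there are $C,\gamma>0$, depending on $f$ and $g$, such that
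\[
\|V_T-\Lambda T-\Phi_g\|\le Ce^{-\gamma T}\qquad(T\ge0).
\]
\end{theo}

\begin{rem}
Some noise is needed. For $d=1$, $\sigma=0$, $b=1$, $f=0$ and a small nonconstant $g$, the function $g(x+t)$ solves \eqref{HJBI} and does not converge.

Identical costs, which are used in the numerical test of \cite{EZ}, must be excluded in (b). By Lemma \ref{sym}, the solutions for the cost pairs $(c,c+1)$ and $(c+1,c)$ both solve the problem with costs $(c,c)$. The first is everywhere a supersolution of $\partial_tu-\cL u=f$, and the second is everywhere a subsolution. If they coincide, the solution of this linear equation stays in $\cK$. That is false when $f$ is a large multiple of a nonconstant function.
\end{rem}

\section{Existence, Comparison and Stability}\label{s3}

\subsection{Existence and uniform regularity}

Let $\cS_R$ be the set of functions on $[0,\infty)\times\R^d$ that solve the equation in \eqref{HJBI} for some $f$ with $\|f\|\le R$ and satisfy
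\[
|u(t,x)-u(t',x')|\le R\big(|x-x'|+|t-t'|^{1/2}\big)\qquad\text{for }|t-t'|\le1 .
\]
This set is invariant under forward shifts of time. We also need the discounted problem
\begin{equation}\label{disc}
\max\big\{\min[\rho\Phi-\cL\Phi-f,\ \Phi-\cM\Phi],\ \Phi-\cN\Phi\big\}=0,\qquad\rho>0.
\end{equation}

\begin{pro}\label{exist}
For every $R$ there is $R'$ such that the following holds when $\|f\|$ and the Lipschitz constant of $g$ are at most $R$. Problem \eqref{HJBI} has a solution in $\cS_{R'}$. Problem \eqref{disc} has an $R'$-Lipschitz solution with $\rho\|\Phi\|\le\|f\|$. For some $\Lambda$ there is an $R'$-Lipschitz corrector.
\end{pro}
\begin{proof}
Write $\sigma\sigma^*=\nu I+\tilde\sigma^2$, with $\tilde\sigma$ symmetric and Lipschitz. Take $C_0$ such that $|b(x)-b(y)|+|\tilde\sigma(x)-\tilde\sigma(y)|^2/(2|x-y|)\le C_0$ for $x\ne y$, in the Hilbert--Schmidt norm. Let $\phi(r)=A(1-e^{-\alpha r})$. Choosing first $\alpha$ and then $A$ large, we have
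\[
\phi(r)\ge Rr,\qquad2\nu\phi''(r)+C_0\phi'(r)<-2R\qquad(0\le r\le\sqrt d).
\]
For $0<\delta\le1$ let $g_\delta$ be a mollification of $g$ at scale $\delta$. Then $g_\delta\in\cK$, $\|g-g_\delta\|\le R\delta$, and $C_\delta:=\|\cL g_\delta\|+R=O(1/\delta)$. Put $\omega(s)=\inf_\delta(2R\delta+C_\delta s)$, which is $O(\sqrt s)$ for $s\le1$. Let $\mathcal C$ be the set of periodic $u$ such that, for all $t,s,x,y,\delta$,
\begin{equation}\label{three}
\|u(t)-g_\delta\|\le R\delta+C_\delta t,\qquad\|u(t+s)-u(t)\|\le\omega(s),\qquad|u(t,x)-u(t,y)|\le\phi(|x-y|).
\end{equation}
This set contains $g$, and it is convex and compact for locally uniform convergence. For $u\in\mathcal C$, let $w$ be the solution given by (F2) for the obstacles $\cM u$ and $\cN u$. We show that $w\in\mathcal C$.

Since $g_\delta\in\cK$, the functions $g_\delta\pm(R\delta+C_\delta t)$ are a supersolution and a subsolution of this problem. This gives the first bound in \eqref{three}. The second follows by comparing $w$ with $w(\cdot+s)$, because their initial values and their obstacles differ by at most $\omega(s)$.

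For the third, suppose that $w(t,x)-w(t,y)-\phi(|x-y|)$ has a positive maximum over $t\le T$. There $t>0$, and $r=|x-y|\in(0,\sqrt d]$ by periodicity. We have $\min(\cM u,\cN u)\le w\le\cN u$, and both bounds have modulus $\phi$. Hence $w>\cM u$ at $(t,x)$ and $w<\cN u$ at $(t,y)$. So $w$ is a subsolution of the linear equation near the first point and a supersolution near the second. Apply the theorem on sums as in \cite{IL}, coupling the part $\nu I$ by reflection and the part $\tilde\sigma^2$ synchronously. This gives $0\le2\nu\phi''(r)+C_0\phi'(r)+2R$, a contradiction.

The map $u\mapsto w$ is continuous by comparison. The Schauder--Tychonoff theorem gives a fixed point, and it solves \eqref{HJBI}.

For \eqref{disc}, use the set of functions with modulus $\phi$ and norm at most $\|f\|/\rho$. The constants $\pm\|f\|/\rho$ serve as barriers, and the term $\rho w$ has the favourable sign in the estimate of the modulus. Finally, along a sequence $\rho\to0$, $\Phi_\rho-\Phi_\rho(0)$ converges uniformly and $\rho\Phi_\rho$ tends to a constant $\Lambda$. The limit solves \eqref{erg}.
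\end{proof}

\subsection{Chains of impulses}

A \emph{chain} is a sequence of moves $x_0\to x_1\to\dots\to x_j$. We first show that the players cannot answer each other for long at almost no loss.

\begin{lem}\label{chain}
For all $R,t_*>0$ there are $n$ and $\eps_*>0$ such that, if $u\in\cS_R$ and $t\ge t_*$, every chain of $n$ moves contains a move whose slack for $u(t,\cdot)$ exceeds $\eps_*$.
\end{lem}
\begin{proof}
By \eqref{twice}, the players alternate in a chain whose slacks are at most $h/3$.

\emph{Case (a).} Such a chain of four moves contains consecutive moves $\xi_1,\eta,\xi_2$. Along them $u(t,\cdot)$ increases by at least
\[
c(\xi_1)-\chi(\eta)+c(\xi_2)-2h/3>c(\xi_1+\eta+\xi_2).
\]
This contradicts $u\ge\cM u$, since $\xi_1+\eta+\xi_2\in\mathcal U$.

\emph{Case (b).} Suppose that for each $j$ some $u_j(t_j,\cdot)$ has a chain of $j$ moves with slacks at most $1/j$. Replacing an impulse by its shortest representative modulo $\mathbb Z^d$ does not increase its slack, so we may assume that the impulses are bounded. Along a subsequence, $u_j(t_j+\cdot,\cdot)-u_j(t_j,0)$ converges uniformly near $t=0$ to a function $u$ with values in $\cK$. By (F1),
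\[
\partial_tu-\cL u\le R\ \text{ on }\{u>\cM u\},\qquad\partial_tu-\cL u\ge-R\ \text{ on }\{u<\cN u\}.
\]
By a diagonal argument, $u(0,\cdot)$ has an infinite alternating chain of moves with zero slack. Their lengths are at least $h/R$.

Regard $c$ and $\chi$ as functions of the length $r$. Membership of $\cK$ means
\begin{equation}\label{minc}
|u(t,y)-u(t,x)|\le\min(c,\chi)(|y-x|).
\end{equation}
In the chain, a move of player I raises $u$ by $c(r)$, so $c(r)\le\chi(r)$. A move of player II lowers $u$ by $\chi(r)$, so $\chi(r)\le c(r)$. Thus the distinct affine functions $c$ and $\chi$ meet at a single $r_*>0$, and $\lambda_1\ne\lambda_2$. One player uses only lengths $r\le r_*$ and the other only lengths $r\ge r_*$.

Put $c_*=c(r_*)$. The numbers $c(r)-c_*$ for the moves of player I and $c_*-\chi(r)$ for those of player II all have the same sign. Their partial sums are bounded because $u(0,\cdot)$ is bounded, so they tend to zero. One of $\lambda_1,\lambda_2$ is positive, and the lengths used by that player tend to $r_*$. By compactness there are $x,y$ with $|y-x|=r_*$ and $u(0,y)-u(0,x)=c_*$.

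The move $x\to y$ of player I and the move $y\to x$ of player II both have zero slack. By \eqref{twice}, $u>\cM u$ near $(0,y)$ and $u<\cN u$ near $(0,x)$. By (F1), the function $Z(t,x',y')=u(t,y')-u(t,x')$ satisfies
\[
\partial_tZ-\cL_{x'}Z-\cL_{y'}Z\le2R\qquad\text{near }(0,x,y).
\]
Let $\varrho=|y'-x'|-r_*$. By \eqref{minc}, $Z\le c_*+\frac12(\lambda_1+\lambda_2)\varrho-\frac12|\lambda_1-\lambda_2||\varrho|$. So for every $A$, the function $c_*+\frac12(\lambda_1+\lambda_2)\varrho-A\varrho^2$ touches $Z$ locally from above at $(0,x,y)$. Testing gives $4\nu A\le2R+O(1)$, which is false for large $A$.
\end{proof}

\begin{lem}\label{lyap}
For all $R,t_*>0$ there are $C_1,\eps_0>0$ with the following property. For each $u\in\cS_R$ there is a smooth periodic function $\psi$ on $[t_*,\infty)\times\R^d$ such that $0\le\psi\le C_1$, $|\partial_t\psi|+|\cL\psi|\le C_1$, and
\[
\psi(t,x')\le\psi(t,x)-1\quad\text{for every move }x\to x'\text{ with slack at most }\eps_0\text{ for }u(t,\cdot).
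\]
\end{lem}
\begin{proof}
Take $n$ and $\eps_*$ from Lemma \ref{chain} with $t_*/2$ in place of $t_*$, and put $\eps_0=\eps_*/(3n)$. For $t\ge t_*/2$ define
\[
\psi_0(t,x)=\sup\sum_{i=1}^j\big(3-\ell_i/\eps_0\big).
\]
The supremum runs over all chains from $x$ with $j\ge0$ moves, and the $\ell_i$ are their slacks for $u(t,\cdot)$. Any $n$ consecutive moves contribute a negative amount, so we may restrict to $j<n$. Hence $0\le\psi_0\le3n$. Using the same impulses from a nearby point, we see that $\psi_0$ has a modulus of continuity depending only on $R$, $n$ and $\eps_0$. For a move with slack at most $\eps_0$, the definition gives $\psi_0(t,x)\ge2+\psi_0(t,x')$. Let $\psi$ be a mollification of $\psi_0$ at a fixed scale so small that $|\psi-\psi_0|\le1/2$.
\end{proof}

\subsection{Stability}

\begin{defi}
Let $\eps\ge0$. A continuous periodic function $v$ is an \emph{$\eps$-supersolution} on a relatively open set $O$ if $v\ge\cM v-\eps$ on $O$ and $\partial_tv-\cL v\ge f$ on $O\cap\{v<\cN v-\eps\}$. It is an \emph{$\eps$-subsolution} on $O$ if $v\le\cN v+\eps$ on $O$ and $\partial_tv-\cL v\le f$ on $O\cap\{v>\cM v+\eps\}$.
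\end{defi}

These notions arise as follows. If $U\in\cK$ and $\osc w\le\eps$, then
\begin{equation}\label{add}
U+w\ge\cM(U+w)-\eps,\qquad\{U+w<\cN(U+w)-\eps\}\subset\{U<\cN U\}.
\end{equation}

\begin{pro}\label{stab}
For all $R,t_*>0$ there are $C_2,\eps_1>0$ with the following property. Let $u\in\cS_R$, $t_0\ge t_*$, $0<\tau\le1$ and $0\le\eps\le\eps_1$. Let $v$ be defined on $[t_0,t_0+\tau]\times\R^d$, satisfy $u\le v$ at time $t_0$, and be an $\eps$-supersolution on $\{u>v\}$ for the same $f$ as $u$. Then $u\le v+C_2\eps$. The symmetric statement holds for $\eps$-subsolutions.
\end{pro}
\begin{proof}
It suffices to treat $\eps>0$. Take $\psi$ from Lemma \ref{lyap} and put $\eps_1=\eps_0/(3C_1+3)$. Suppose that
\[
Z=u-v-3\eps\big(\psi+(C_1+1)(t-t_0)\big)
\]
has a positive maximum at $(t,x)$. Then $t>t_0$ and $u>v$ there. We distinguish three cases.

Suppose that $u=\cM u$ at $(t,x)$. Take a move $x\to x'$ of player I with slack at most $\eps$ for $u$. Since $v\ge\cM v-\eps$, this move lowers $u-v$ by at most $2\eps$. It lowers $\psi$ by at least $1$. So it increases $Z$, which is impossible.

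Suppose that $v\ge\cN v-\eps$ at $(t,x)$. Take a move of player II with slack at most $2\eps$ for $v$, and let $\ell\ge0$ be its slack for $u$. It changes $u-v$ by at least $\ell-2\eps$. If $\ell\le\eps_0$, then $Z$ increases as before. If $\ell>\eps_0$, then $Z$ increases by at least $\eps_0-2\eps-3C_1\eps>0$.

In the remaining case, (F1) gives $(\partial_t-\cL)(u-v)\le0$ near $(t,x)$. Hence $\partial_t\psi-\cL\psi+C_1+1\le0$ at $(t,x)$, which is false.

Thus $Z\le0$, and we may take $C_2=6C_1+3$. Lemmas \ref{sym} and \ref{lyap} are symmetric in the players, so the same proof applies to subsolutions.
\end{proof}

\begin{cor}\label{comp}
Let $u\in\cS_R$. If $v$ is a $0$-supersolution for the same $f$, then $\max_x(u-v)(t,x)$ is nonincreasing for $t\ge0$. If $v$ is a $0$-subsolution, then $\min_x(u-v)(t,x)$ is nondecreasing. In particular, the solution of \eqref{HJBI} and the constant $\Lambda$ are unique, and for every corrector $\Phi$
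\begin{equation}\label{trap}
\min(g-\Phi)\le V_T-\Lambda T-\Phi\le\max(g-\Phi).
\end{equation}
\end{cor}
\begin{proof}
Add a constant to $v$ and apply Proposition \ref{stab} with $\eps=0$ and any $t_*>0$. Continuity extends the monotonicity to $t=0$. The choice $v=\Phi+\Lambda t$ gives \eqref{trap}, and hence $\Lambda=\lim V_T/T$.
\end{proof}

\section{Convergence Analysis}\label{s4}

\subsection{Persistence of maxima}

The next lemma replaces the strong maximum principle. If the maximum of a difference of solutions hardly decreases during a time interval, then a single point is nearly maximal during a fixed fraction of that interval. The fraction depends neither on the length of the interval nor on the size of the difference.

\begin{lem}\label{persist}
For every $R$ there is $\theta\in(0,1]$ with the following property. Let $u,v\in\cS_R$ have the same $f$, and put $D=u-v$. Let $t_0\ge1/2$, $\tau>0$, $a>0$ and $\mu\in\R$, and assume that
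\[
\max_xD(t_0,x)\le\mu,\qquad\max_xD(t_0+\tau,x)>\mu-a/2 .
\]
Then there is a point $x$ such that the set $\{t\in[t_0,t_0+\tau]:D(t,x)\ge\mu-a\}$ has measure at least $\theta\tau$.
\end{lem}
\begin{proof}
Let $E$ be the closed set of $(t,x)$ with $t\in[t_0,t_0+\tau]$ and $D(t,x)\ge\mu-a$. Put $e(x)=\tau^{-1}\int\mathbf 1_E(t,x)\,dt$. By Corollary \ref{comp}, $\mu-a/2<\max_xD(t,x)\le\mu$ throughout the interval. Since $\osc D(t,\cdot)\le2R\sqrt d$, we have $e\equiv1$ when $a\ge4R\sqrt d$. So assume $a<4R\sqrt d$.

\emph{Step 1: $\tau\le1$.} Let $\zeta$ be smooth and periodic with $\mathbf 1_E\le\zeta\le1$. Let $w\ge0$ be the classical solution of
\[
\partial_tw-\cL w=\zeta/\tau,\qquad w(t_0,\cdot)=0,
\]
and let $\bar w$ be its maximum up to time $t_0+\tau$. Put
\[
\tilde v=v+\mu-a(t-t_0)/\tau+aw .
\]
Then $u\le\tilde v$ at time $t_0$. The set $\{u>\tilde v\}$ lies in $E$, where $(\partial_t-\cL)(\tilde v-v)=0$. By \eqref{add}, $\tilde v$ is an $a\bar w$-supersolution on this set. If $a\bar w\le\eps_1$, Proposition \ref{stab} with $t_*=1/2$ gives
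\[
\mu-a/2<\max_xD(t_0+\tau,x)\le\mu-a+(1+C_2)a\bar w .
\]
So in all cases $\bar w\ge2\alpha$, where $2\alpha=\min\{\eps_1/(4R\sqrt d),\ 1/(2+2C_2)\}$.

In Duhamel's formula for $w(t,x)$, the times within $\alpha\tau$ of $t$ contribute at most $\alpha$. We bound the other contributions by (F3) and let $\zeta$ decrease to $\mathbf 1_E$. For fixed $\tau$ the periodized Gaussian is bounded, so this limit is uniform in $x$. We obtain
\[
\alpha\le C_*\alpha^{-d/2}\sup_x\int_{\R^d}\tau^{-d/2}e^{-|x-y|^2/(C_*\tau)}\,e(y)\,dy .
\]
The mass of this Gaussian does not depend on $\tau$. For $\tau\in[\frac12,1]$ its periodization is uniformly bounded. Hence there is $\theta=\theta(R)>0$ such that $\sup e\ge\theta$ for all $\tau\le1$, and $\int_{[0,1]^d}e\ge\theta$ for $\tau\in[\frac12,1]$.

\emph{Step 2: $\tau>1$.} Divide the interval into equal parts with length in $[\frac12,1]$. The hypotheses hold on each part with the same $\mu$ and $a$. Averaging the integral bounds of Step 1 gives $\int_{[0,1]^d}e\ge\theta$.

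In both cases $e$ is upper semicontinuous and periodic, so $e(x)\ge\theta$ for some $x$.
\end{proof}

\subsection{An inequality for the time lag}

\begin{pro}\label{key}
Let $u\in\cS_R$, let $\Phi$ be a corrector for the same $f$, and put $\Theta=\osc(u(0,\cdot)-\Phi)$. With $\theta$ from Lemma \ref{persist},
\[
\|u(T+s,\cdot)-u(T,\cdot)-\Lambda s\|\le\frac{64}{\theta^2}\,\Theta\,\frac s{T-\frac12}\qquad(T>\tfrac12,\ s\ge0).
\]
\end{pro}
\begin{proof}
Put $\hat u(t,x)=u(t+\frac12,x)-\Lambda t$ and
\[
m(s,t)=\max_x\,[\hat u(t+s,x)-\hat u(t,x)]\qquad(s,t\ge0).
\]
This function is continuous and vanishes at $s=0$. By Corollary \ref{comp} it is nonincreasing in $t$ and at most $\Theta$. We may assume $\Theta>0$.

\emph{Step 1.} We claim that for all $s>0$ and $t\ge0$ there is $\delta\in[\theta s,s]$ with
\begin{equation}\label{lag}
m(s,t+s)\le\tfrac12\,m(s,t)+\tfrac14\,m(s+\delta,t)+\tfrac14\,m(s-\delta,t).
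\end{equation}
Let $a>2[m(s,t)-m(s,t+s)]$. Apply Lemma \ref{persist} to $u(\cdot+s,\cdot)$ and $u$, with $t_0=t+\frac12$ and $\tau=s$. We get a point $x$ and times $t_1<t_2$ in $[t,t+s]$ such that $\delta=t_2-t_1\ge\theta s$ and
\[
\hat u(t_i+s,x)-\hat u(t_i,x)\ge m(s,t)-a\qquad(i=1,2).
\]
Add these two inequalities and pair the four terms in the other way:
\begin{align*}
2m(s,t)-2a&\le[\hat u(t_2+s,x)-\hat u(t_1,x)]+[\hat u(t_1+s,x)-\hat u(t_2,x)]\\
&\le m(s+\delta,t)+m(s-\delta,t).
\end{align*}
Let $a$ decrease to $2[m(s,t)-m(s,t+s)]$ and take a limit point of $\delta$. This proves \eqref{lag}.

\emph{Step 2.} Put $K=4/\theta^2$ and $F(r)=r-Kr^2$. On the wedge $\{t>0,\ 0\le s\le t/(2K)\}$ consider
\[
Z(s,t)=m(s,t)-16K\Theta\,F(s/t).
\]
There $F(s/t)\ge s/(2t)$. Hence $Z\le0$ when $s\ge t/(8K)$. Also $Z=0$ when $s=0$, and $Z\le m\to0$ at the tip of the wedge. So if $Z$ is positive at some time $\bar t$, it has a positive maximum over the times up to $\bar t$, at a point $(s,t')$ with $0<s<t'/(8K)$.

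Put $t=t'-s\ge t'/2$ and $r=s/t$, and take $\delta$ from \eqref{lag}. The points $(s,t)$ and $(s\pm\delta,t)$ lie in the wedge. We have
\[
F(s/t')=F\Big(\frac r{1+r}\Big)\ge F(r)-r^2,
\]
while
\[
\tfrac12F(r)+\tfrac14F(r+\delta/t)+\tfrac14F(r-\delta/t)=F(r)-\frac{K\delta^2}{2t^2}\le F(r)-2r^2 .
\]
Together with \eqref{lag}, this gives $Z(s,t')<\frac12Z(s,t)+\frac14Z(s+\delta,t)+\frac14Z(s-\delta,t)$, which contradicts maximality.

Hence $m(s,t)\le16K\Theta s/t$ on the wedge. Outside the wedge this follows from $m\le\Theta$. The same argument applies to $-\hat u$, with the two solutions exchanged in Lemma \ref{persist}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Existence and uniqueness are Proposition \ref{exist} and Corollary \ref{comp}. Statement (i) is Proposition \ref{key}, with $C=128/\theta^2$.

By \eqref{trap} and Proposition \ref{exist}, the functions $V_T-\Lambda T$ are bounded and uniformly Lipschitz. So they converge uniformly along some sequence $T_j\to\infty$ to a Lipschitz function $\Phi_g$. By (i), $u(T_j+t,x)-\Lambda T_j$ tends to $\Phi_g(x)+\Lambda t$ locally uniformly. This limit solves the equation, so $\Phi_g$ is a corrector. By Corollary \ref{comp}, $\|V_T-\Lambda T-\Phi_g\|$ is nonincreasing in $T$. It therefore tends to zero.
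\end{proof}

\subsection{Strategies for the long-run average game}

Fix $T\ge1$, and put $U=V_T$ and $\kappa=C\osc(g-\Phi)/T$ with $C=128/\theta^2$ as above. Then $U\in\cK$, and
\begin{equation}\label{frozen}
-\cL U\le f-\Lambda+\kappa\ \text{ on }\{U>\cM U\},\qquad-\cL U\ge f-\Lambda-\kappa\ \text{ on }\{U<\cN U\}.
\end{equation}
To see this, let $U-\varphi$ have a strict local maximum at a point of $\{U>\cM U\}$. Maximize $u(t,x)-\varphi(x)-j(t-T)^2$ nearby and let $j\to\infty$. By Proposition \ref{key}, the derivative $2j(t-T)$ at the maximum lies within $\kappa+o(1)$ of $\Lambda$. The first inequality follows, and the second is symmetric. A corrector satisfies \eqref{frozen} with $\kappa=0$.

A \emph{play} consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\infty$ and, at each finite $\tau_j$ with $j\ge1$, an $\mathcal F_{\tau_j}$-measurable choice of a player and of one of his impulses. As in \cite{Aid}, several impulses may be executed in sequence at one date. This differs from \cite{Co,EZ}, where an impulse of player I is cancelled if player II acts at the same date. A play is \emph{admissible} if the total cost paid by the two players up to any finite date is integrable.

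Player I \emph{follows} $U$ if $U(X)>\cM U(X)$ on every interval $[\tau_j,\tau_{j+1})$, and if the $j$th impulse, whenever it is his, has slack at most $2^{-j}$ for $U$. In words, he makes an optimal or nearly optimal move as soon as $U=\cM U$. The definition for player II is symmetric. If both wish to move, player II goes first.

\begin{cor}\label{strat}
Let $U=V_T$ with $T\ge1$ and $\kappa$ as above, or let $U$ be a corrector and $\kappa=0$. A play is admissible if both players follow $U$. It is also admissible if one follows $U$ and the costs of the other are integrable up to any finite date. In an admissible play,
\[
\liminf_{t\to\infty}J_t/t\ge\Lambda-\kappa\ \text{ if player I follows }U,\qquad\limsup_{t\to\infty}J_t/t\le\Lambda+\kappa\ \text{ if player II follows }U.
\]
\end{cor}
\begin{proof}
Take the function $\psi$ of Lemma \ref{lyap}, frozen at time $T$. For a corrector, apply that lemma to $U+\Lambda t$. When $2^{-j}\le\eps_0$, the $j$th impulse lowers $\psi$ by at least $1$ if its owner follows $U$. No impulse raises $\psi$ by more than $C_1$. Apply It\^o's formula to $\psi(X)$ up to time $t$ or the $j$th impulse, whichever comes first, and let $j\to\infty$. The expected number of impulses made by the players who follow $U$ is then at most a constant times $1+t+n_t$, where $n_t$ is the expected number of the other impulses. Each of the former costs at most $\osc U+1$. Since the costs have positive infima, admissibility follows.

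Let player I follow $U$. Between impulses $X$ stays in the open set $\{U>\cM U\}$. There $U(X)+\int(f(X)-\Lambda+\kappa)\,dt$ is a submartingale, by \eqref{frozen} and comparison with the Dirichlet problem. An impulse of player II changes $U(X)$ by at least $-\chi$. The $j$th impulse, if it belongs to player I, changes $U(X)$ by at least $c-2^{-j}$. Summing and using dominated convergence, we get $J_t\ge(\Lambda-\kappa)t-\osc U-1$. The argument for player II is symmetric.
\end{proof}

\section{Exponential convergence for almost every reward}\label{s5}

\subsection{The resolvent}

Let $\cR F$ be the solution of \eqref{disc} with $\rho=1$ and reward $F$ given by Proposition \ref{exist}. Recall that $G=(1-\cL)^{-1}$.

\begin{lem}\label{res}
The solution $\cR F$ is unique, and $\|\cR F-\cR F'\|\le\|F-F'\|$. For every $R$ there is $C_3$ such that
\begin{equation}\label{weak}
\|\cR F-\cR F'\|\le C_3\|G(F-F')\|\qquad\text{if }\|F\|,\|F'\|\le R .
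\end{equation}
If $U\in\cK$ satisfies \eqref{frozen}, then $\|\cR(f+U)-U-\Lambda\|\le\kappa$.
\end{lem}
\begin{proof}
The function $\Phi=\cR F$ is a time-independent solution with reward $F-\Phi$. It lies in a class $\cS_{R'}$ determined by $R$. Let $U\in\cK$ satisfy $U-\cL U\ge F'$ on $\{U<\cN U\}$. Let $w$ be continuous and periodic, with $w-\cL w\ge F-F'$ and $\eps=\osc w\le\eps_1$. We claim that
\begin{equation}\label{ell}
\mu:=\max(\Phi-U-w)\le2C_2\eps .
\end{equation}
Assume $\mu>0$, and put $v=U+w+\mu(3-t)/2$ for $t\in[1,2]$. Then $\Phi\le v$ at $t=1$. On $\{\Phi>v\}$ we have $\Phi>U+w+\mu/2$. On the part of this set where $U<\cN U$, we therefore have
\[
\partial_tv-\cL v\ge F-U-w-\mu/2\ge F-\Phi .
\]
By \eqref{add} and Proposition \ref{stab} at $t=2$, $\mu\le\mu/2+C_2\eps$. This proves \eqref{ell}, and the reverse inequality for subsolutions is symmetric.

Constant functions $w$ give uniqueness, the first estimate and the last assertion. The choice $U=\cR F'$ and $w=G(F-F')$ gives \eqref{weak} with $C_3=1+4C_2$ when $2\|w\|\le\eps_1$. The general case follows by subdividing the segment from $F$ to $F'$.
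\end{proof}

\subsection{Proof of Theorem \ref{generic}}

Let $X_0$ be the space of continuous periodic functions with mean zero, normed by $\osc$. On it, $\|w\|\le\osc w\le2\|w\|$. Let $\Pi$ subtract the mean.

Let $P_n$ be convolution with the product Fej\'er kernel of degree $n$. It maps $X_0$ into $\mathcal P_n$ and increases neither norm. By (F3), $G$ is compact from $L^p$ to the continuous functions for $d<p<\infty$. The adjoint of $P_n$ tends strongly to the identity of $L^{p'}$. Hence $G(I-P_n)\to0$ in the operator norm associated with $\|\cdot\|$.

\emph{Step 1: reduction to finite dimension.} By Proposition \ref{exist}, there is $R_0$ such that every reward of norm at most $R+1$ has a corrector with oscillation at most $R_0$. Put $R_1=R_0+2$ and $R_2=4(R+R_1)$. Take $C_3$ from Lemma \ref{res} for the bound $R+R_1+2R_2$. Fix $n$ with $C_3\|G(I-P_n)\|\le1/4$, and write $P=P_n$.

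For $z\in\mathcal P_n$ with $\|z\|<R_1$, define
\[
\Gamma_z(U)=\Pi\,\cR(f_0+z+U-PU)\qquad(U\in X_0,\ \osc U\le R_2).
\]
By \eqref{weak}, $\Gamma_z$ has Lipschitz constant at most $1/2$. Also $\osc\Gamma_z(0)\le R_2/2$. So $\Gamma_z$ has a unique fixed point $\Phi_z$ in this ball, and $\osc(\Phi_z-\Phi_{z'})\le4\|z-z'\|$. Thus
\[
Q(z)=z-P\Phi_z
\]
is a Lipschitz map from an open subset of $\mathcal P_n$ into $\mathcal P_n$. By Rademacher's theorem and the area formula \cite{EG}, the points where $Q$ is not differentiable or has a singular derivative are mapped onto a null set. Fix $q$ outside this null set with $\|q\|<1$. Put $f=f_0+q$, and let $\Phi\in X_0$ be a corrector for $f$ with $\osc\Phi\le R_0$.

\emph{Step 2: an error bound.} Put $\mathrm{res}(U)=\osc(U-\cR(f+U))$. This quantity does not change when a constant is added to $U$. Let $U\in X_0$ with $\osc(U-\Phi)\le1$, and put $z=q+PU$. Then $\|z\|<R_1$ and $\Gamma_z(U)=\Pi\cR(f+U)$. By the contraction property,
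\begin{equation}\label{near}
\osc(U-\Phi_z)\le2\,\mathrm{res}(U),\qquad\|Q(z)-q\|=\|P(U-\Phi_z)\|\le2\,\mathrm{res}(U).
\end{equation}
We have $\mathrm{res}(\Phi)=0$. So $z_0=q+P\Phi$ satisfies $\Phi_{z_0}=\Phi$ and $Q(z_0)=q$. By the choice of $q$, the map $Q$ has an invertible derivative at $z_0$. Hence $\|z-z_0\|$ is at most a constant times $\|Q(z)-q\|$ for $z$ near $z_0$. Now $z-z_0=P(U-\Phi)$ is small when $U$ is near $\Phi$. With \eqref{near} and the Lipschitz continuity of $\Phi_z$, we obtain $\delta_0,C_4>0$ such that
\begin{equation}\label{errb}
\osc(U-\Phi)\le\delta_0\quad\Longrightarrow\quad\osc(U-\Phi)\le C_4\,\mathrm{res}(U).
\end{equation}

\emph{Step 3: local contraction.} Let $u\in\cS_{R'}$ have reward $f$ and $\Theta=\osc(u(0,\cdot)-\Phi)\le\delta_0$. By Corollary \ref{comp}, $\osc(u(T,\cdot)-\Phi)\le\delta_0$ for all $T$. By \eqref{frozen} and Lemma \ref{res}, $\mathrm{res}(u(T,\cdot))\le2C\Theta/T$ for $T\ge1$, where $C$ depends only on $R'$. By \eqref{errb}, there is $T_1=T_1(R',f)$ with
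\begin{equation}\label{half}
\osc(u(T_1,\cdot)-\Phi)\le\Theta/2 .
\end{equation}

\emph{Step 4: conclusion.} Suppose that $\Phi'$ is a corrector with $\beta=\osc(\Phi'-\Phi)>0$. Choose $\alpha\in(0,1)$ with $\alpha\beta\le\delta_0$, and let $u$ start from $\Phi+\alpha(\Phi'-\Phi)\in\cK$. By Corollary \ref{comp} and \eqref{half},
\[
\beta\le\osc(\Phi'-u(T_1,\cdot))+\osc(u(T_1,\cdot)-\Phi)\le(1-\alpha)\beta+\alpha\beta/2,
\]
which is false. So the corrector is unique up to constants.

For any $g$, Theorem \ref{main} now gives $\osc(V_T-\Phi)\le\delta_0$ for large $T$. All forward shifts of the solution lie in one class $\cS_{R'}$, so \eqref{half} can be iterated. Thus $\osc(V_T-\Phi)$ decays exponentially. The maximum of $V_T-\Lambda T-\Phi_g$ decreases to zero and its minimum increases to zero, so its norm is at most its oscillation. \qed

\section{Examples}\label{s6}

\begin{pro}\label{sharp}
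Each of the following occurs with $b=0$, constant $\sigma$, Lipschitz $f$ and costs of type (a).
\begin{enumerate}
\item[(i)] In every dimension, there can be a continuum of correctors that are distinct modulo constants.
\item[(ii)] In every dimension, there are costs, a function $g$, a constant $c_0>0$ and a family of rewards $(f_T)_{T\ge1}$, bounded in Lipschitz norm, such that for the reward $f_T$ we have $\Lambda=0$, $\osc(g-\Phi_g)\le3$ and $\|V_{T+s}-V_T\|\ge c_0s/T$ for $0\le s\le T$.
\item[(iii)] For $d\ge3$, there are fixed data and $c_0>0$ with $\|V_T-\Lambda T-\Phi_g\|\ge c_0T^{-2/(d-2)}$ for all large $T$.
\end{enumerate}
\end{pro}
\begin{proof}
We use the period $100$, which a change of scale reduces to $1$. Distances are taken on the torus, and $B_r(y)$ is the open ball. Let $\cL=\Delta$, $\mathcal U=\mathcal V=\R^d$, $y_1=0$, $y_2=20e_1$ and $p=22e_1$. Let $A=\{3\le|\eta|\le7\}$ for (i) and (ii). For (iii), add the point $y_1-p$ to $A$. Put
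\[
c\equiv4,\qquad\chi(\eta)=2+\min\{\operatorname{dist}(\eta,A),1\}^2 .
\]
Condition (a) holds with $h=1$. Every $w\le\cN w$ has $\osc w\le3$, and hence $w>\cM w$.

Choose a smooth $\Phi\le0$ that vanishes outside $B_1(y_1)\cup B_1(y_2)$, with $\Phi(y_i)=-2$ and
\[
\Phi(x)\ge-2+\min\{|x-y_1|,|x-y_2|,1\}^2 .
\]
Choose a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $B_4(y_2)$ and to $0$ outside $B_5(y_2)$. Choose a smooth $\beta\ge0$ supported in $\{3\le|x-y_2|\le7\}$ and equal to $1$ on $\{4\le|x-y_2|\le5\}$. Put $f_0=-\Delta\Phi+\beta$. We have $\Phi\in\cK$, and $\Phi=\cN\Phi$ on the support of $\beta$. So $\Phi$ is a corrector for $f_0$ with $\Lambda=0$. Fix $\delta_0\in(0,1/64]$ with $\delta_0\|\Delta\zeta\|\le1$. We need two observations.

First, let $\delta\le\delta_0$. A move of player II with slack at most $\delta$ for $\Phi$ ends within $\sqrt\delta$ of some $y_i$ and starts within $2\sqrt\delta$ of $y_i-A$. Consequently, for continuous periodic $w$,
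\begin{equation}\label{crit}
\Phi+\delta w\in\cK\quad\text{if }0\le w\le1,\ \ w=1\text{ on }B_1(y_2),\ \ w=0\text{ within }2\sqrt\delta\text{ of }y_1-A.
\end{equation}

Second, let $\bar u=\Phi$ on $B_3(y_1)$ and $\bar u(x)=\chi(y_1-x)-2$ elsewhere. This function is continuous, with values in $[-2,1]$, and $\bar u\ge\cN\bar u$ outside $B_3(y_1)$. So it is a $0$-supersolution for every reward equal to $f_0$ on $B_3(y_1)$. It lies above every $g\in\cK$ that equals $\Phi$ on $B_3(y_1)$. Therefore, if $f\ge f_0$ and $g\ge\Phi$, with equality in both on $B_3(y_1)$, Corollary \ref{comp} gives
\begin{equation}\label{pin}
\Phi\le V_t\le\bar u,\qquad\Lambda=0,\qquad V_t(y_1)=-2\qquad(t\ge0).
\end{equation}

\emph{Proof of (i) and (ii).} Take $f=f_0+\eps\zeta$ and $g=\Phi+\delta\zeta$, with $\eps\ge0$ and $0\le\delta\le\delta_0$. As long as $\delta+\eps t\le\delta_0$, the function $\Phi+(\delta+\eps t)\zeta$ is a $0$-subsolution, by \eqref{crit} and the choice of $\beta$. The function $\Phi+\delta+\eps t$ is a $0$-supersolution. So $V_t(y_2)=-2+\delta+\eps t$ for these $t$.

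With $\eps=0$, \eqref{pin} gives $\Phi_g(y_2)-\Phi_g(y_1)=\delta$. This proves (i). With $\delta=0$ and $\eps=\delta_0/(2T)$ we get (ii), since $0\le\Phi_g-g\le3$ by \eqref{pin}.

\emph{Proof of (iii).} Take $f=f_0$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B_{1/2}(p)$ and supported in $B_1(p)$. For $0<\delta\le\delta_0$ and $r=2\sqrt\delta$, put
\[
w_r=\vartheta\min\big\{1,(r/|x-p|)^{d-2}\big\},\qquad g_\delta=\Phi+\delta(\zeta-w_r).
\]
By \eqref{crit}, $g_\delta\in\cK$. The function $w_r$ is superharmonic on $B_{1/2}(p)$, and $|\Delta w_r|=O(r^{d-2})$ elsewhere. So $g_\delta-C\delta^{d/2}t$ is a $0$-subsolution, with $C$ independent of $\delta$.

The $g_\delta$ are uniformly Lipschitz, so $g=\sup_\delta g_\delta$ is Lipschitz and lies in $\cK$. For this $g$, we have $V_T(y_2)+2\ge\delta-C\delta^{d/2}T$ for every $\delta\le\delta_0$. Optimizing in $\delta$ gives $V_T(y_2)+2\ge c_0T^{-2/(d-2)}$ for large $T$.

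It remains to show that $\Phi_g(y_2)=-2$. Put $D=\Phi_g-\Phi$. By \eqref{pin}, $D\ge0$ and $D(y_1)=0$. The function $D$ is subharmonic on $B_3(y_2)$, because $\beta=0$ there and $\Phi_g>\cM\Phi_g$. From each point of $\partial B_3(y_2)$, the move of player II to $y_2$ has zero slack for $\Phi$. So $D\le D(y_2)$ on this sphere, and $D$ is constant on the ball by the strong maximum principle. The ball contains $p$, and the move $p\to y_1$ also has zero slack for $\Phi$. Hence $D(y_2)=D(p)\le D(y_1)=0$.
\end{proof}

\section{Conclusion}\label{s7}

For periodic data, nondegenerate noise and costs satisfying $[\mathbf H_{c,\chi}]$, the finite-horizon solution of the impulse game converges, after subtraction of $\Lambda T$, to a solution of the ergodic problem. A single long horizon gives stationary strategies that are optimal up to $C/T$. The terminal function may leave a permanent trace on the limit. For almost every reward, that trace is only an additive constant and the convergence is exponential. Three questions remain open.
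\begin{enumerate}
\item Is convergence exponential for every reward when $d=1$ and the costs are fixed plus proportional?
\item Does an estimate like \eqref{rate} hold for the scheme of \cite{EZ}, with a constant independent of the mesh?
\item Can periodicity be replaced by a mean-reverting drift?
\end{enumerate}

\end{document}
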